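# Gating arrests chaos and creates exponentially long memory in random GRUs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switch-like update gate makes the fixed points of a random gated recurrent unit (GRU) marginally stable when $\alpha\rho_0^2<1$. Here $\alpha$ is the fraction of updating units and $\rho_0>1$ is the spectral radius without the update gate. It has been proposed that gated networks therefore come to rest and hold memories without fine-tuning. The proposal is based on linearization, which ignores the switching of the gates. We study the full nonlinear dynamics at large width, with tied weights. We prove that on an explicit open set of parameters, including networks with no biases, the trajectory converges to a nonzero fixed point that remembers the initial state. We also prove that the Jacobian misplaces the transition: all along the boundary $\alpha\rho_0^2=1$ there is a strip of marginally stable networks that keep moving and forget their past. For small $\alpha$, matching bounds locate the transition at $1-\alpha\rho_0^2=\Theta(\alpha^2\log(1/\alpha))$. For sigmoid gates of large finite gain $a_z$, the memory time is $e^{\Theta(a_z)}$ under our freezing criterion and stays bounded in the strip.

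**Keywords:** RNN, GRU, MFT, marginal stability, Gaussian persistence

## 1. Introduction

A recurrent network that stores a continuous quantity needs directions along which its state neither decays nor grows. A random network with additive interactions has such directions only at a critical gain. Below that gain its activity dies out, and above it the dynamics is chaotic (Sompolinsky et al., 1988; Molgedey et al., 1992). Gated architectures such as the GRU (Cho et al., 2014) appear to escape this constraint.

Can, Krishnamurthy and Schwab (2020) offered an explanation. When the update gate of a random GRU is switch-like, a fraction $1-\alpha$ of the units hold their values, and each contributes an eigenvalue $1$ to the Jacobian. The other eigenvalues at a fixed point fill a disc of radius $\sqrt\alpha\,\rho_0$. Fixed points are thus marginally stable throughout the region $\alpha\rho_0^2<1$.

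This calculation does not tell us whether the network ever reaches such a point, and there is reason to doubt that it does. A displacement of size $\delta$ flips a fraction of order $\delta$ of the gates. A unit released after a long hold jumps by an amount of order one. The next displacement can then be of order $\sqrt\delta\gg\delta$, an effect that is absent from the Jacobian.

In this work we control these jumps. We show that the update gate does bring the network to rest, that it does so on a strictly smaller region than the Jacobian predicts, and we find the order of the discrepancy at strong bias. We then show that the effect survives at finite width and finite gate gain, where it gives a memory time exponential in the gain.

## 2. Prior work

The closest work is Can et al. (2020) and two continuous-time sequels, Krishnamurthy et al. (2022) and Can and Krishnamurthy (2025). The last of these names the mechanism *frozen stabilization*. Using Jacobian spectra, static mean-field theory and simulations, it argues that the dynamics flows to a manifold of fixed points throughout the marginally stable region. To our knowledge, this convergence has not been proved for any of these models.

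Chen et al. (2018) and Gilboa et al. (2019) treat gated networks whose weights are redrawn at each step. Yang (2019) proves large-width limits with tied weights over a fixed number of steps. Fioratti et al. (2026) study the instability of the zero state. Other routes to slow or arrested dynamics use synaptic plasticity (Clark and Abbott, 2024) or a global gain variable (McClain et al., 2026).

Several of our tools are borrowed. Gaussian conditioning comes from Bolthausen (2014) and Bayati and Montanari (2011), and the power-series view of correlation maps from Daniely et al. (2016). Our comparison inequality and comparison process are due to Slepian (1961, 1962). Reparametrizing a path by its variation is standard in rough-path theory (Friz and Victoir, 2010). The square-root sensitivity of threshold units is familiar from binary networks (Keup et al., 2021).

Section 3 defines the model and Section 4 states the results. The proofs are in the appendices.

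## 3. Problem setup

We consider the autonomous GRU
$$
\begin{aligned}
\mathbf z_t&=\sigma\big(a_z(U_z\mathbf h_t+\beta)\big),\qquad \mathbf r_t=\sigma(a_rU_r\mathbf h_t+b_r),\\
\mathbf h_{t+1}&=\mathbf z_t\odot\mathbf h_t+(1-\mathbf z_t)\odot\phi\big(a_hU_h(\mathbf r_t\odot\mathbf h_t)\big),
\end{aligned}\tag{1}
$$
with $\phi=\tanh$ and $\sigma(x)=(1+e^{-x})^{-1}$. The three $N\times N$ matrices have independent $\mathcal N(0,1/N)$ entries and are drawn once. The parameters are $a_h>0$, $a_r\ge0$, $b_r,\beta\in\mathbb R$ and $a_z\in(0,\infty]$.

The switch-like case $a_z=\infty$ means $\mathbf z_t=\mathbf 1\{U_z\mathbf h_t+\beta>0\}$. A unit is then *active* if its gate is $0$ and *held* if its gate is $1$. The initial state is any deterministic $\mathbf h_0\in[-1,1]^N$ with mean square $q_0\in(0,1]$.

**Notation.** On $\mathbb R^N$ we use the inner product $\langle\mathbf x,\mathbf x'\rangle=N^{-1}\sum_ix_ix_i'$ and its norm. For random variables, $\|\cdot\|$ is the $L^2$ norm. We write $Z$ for a standard Gaussian and $\psi$ for its density. The quadratic variation of a sequence is
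$$
\mathrm{QV}(x;s,t)=\sup_{s\le t_0<\dots<t_k\le t}\ \sum_{j=1}^k\|x_{t_j}-x_{t_{j-1}}\|^2 .
$$
Its square root is a seminorm, and $\|x_t-x_s\|^2\le \mathrm{QV}(x;r,t)-\mathrm{QV}(x;r,s)$ for $r\le s\le t$.

## 4. Dynamical theory for the GRU

### 4.1 Mean-field theory for the GRU

Let $C$ and $\tilde C$ be covariance matrices indexed by time, with diagonal entries at most one and $C(0,0)=q_0$. Take independent centered Gaussian processes $\zeta,\xi,y$ with covariances $C$, $C$ and $a_h^2\tilde C$. The *single-unit process* is defined by $h_0=\sqrt{q_0}$ and
$$
z_t=\sigma(a_z(\zeta_t+\beta)),\quad r_t=\sigma(a_r\xi_t+b_r),\quad Y_t=\phi(y_t),\quad h_{t+1}=z_th_t+(1-z_t)Y_t .
$$
The mean-field equations of Can et al. (2020) are
$$
C(s,t)=\mathbb E[h_sh_t],\qquad \tilde C(s,t)=C(s,t)\,\mathbb E[r_sr_t].\tag{2}
$$
They determine a unique solution by recursion in time. We write $q_t=C(t,t)$. We call $(C,\tilde C)$ an *$\varepsilon$-solution on $[0,n]$* if both equations hold to within $\varepsilon$ for all $s,t\le n$.

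**Proposition 1 (Validity of the mean-field equations).** *With probability tending to one as $N\to\infty$, uniformly in $a_z$, the following holds. For every $n\le N^{1/5}$ such that $\|\mathbf h_t\|^2\ge N^{-1/2}$ for all $t<n$, the Gram matrices of $(\mathbf h_t)$ and $(\mathbf r_t\odot\mathbf h_t)$ form an $N^{-1/4}$-solution on $[0,n]$.*

*For fixed $a_z$ and on a fixed time window, these matrices converge in probability to the solution of (2). If $a_z=\infty$, the frequencies of the gate histories converge to the law of $(z_t)$.*

The results are expressed through one function. Suppose $q_s=q_t=q$, $C(s,t)=qc$, and $\tilde C$ is given by (2). We then write
$$
\mathbb E[Y_sY_t]=qF_q(c),\qquad Q(q)=qF_q(1).
$$
Thus $F_q$ and $Q$ are the correlation map and the variance map of the network without its update gate. Put
$$
\rho^2(q)=F_q'(1)=a_h^2\,\mathbb E[\phi'(y_t)^2]\Big(\mathbb E[r_t^2]+a_r^2q\,\mathbb E[\sigma'(a_r\xi_t+b_r)^2]\Big),
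$$
$$
b(q)=\beta/\sqrt q,\qquad \alpha(q)=\mathbb P(Z\ge b(q)).
$$

The map $Q$ is increasing (Appendix A), so the iterates $Q^n(q_0)$ converge to a fixed point $q_*$. **We assume throughout that $q_*>0$.** When $a_r=b_r=0$, this means $a_h>2$.

The number $\rho_0=\rho(q_*)$ is the spectral shaping parameter of Can et al. (2020). It always exceeds one, so we work entirely in the regime where the fixed points are unstable without a switch-like gate.

### 4.2 The update gate arrests chaos

Sections 4.2–4.4 concern the solution of (2) with $a_z=\infty$. We say that the network

- *freezes* if $\mathrm{QV}(h;0,\infty)<\infty$;
- *forgets* if $\inf_t\|h_{t+1}-h_t\|>0$ and $\lim_{t\to\infty}C(s,t)=0$ for every $s$.

**Proposition 2 (The frozen state).** *Suppose the network freezes. Then $h_t$ converges in $L^2$ to a limit with second moment $q_\infty>0$. Almost surely the gate switches only finitely often, and it ends up active with probability $\alpha(q_\infty)$. With positive probability the unit is never updated, and $\inf_tC(0,t)>0$.*

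The following quantity gives a sufficient condition:
$$
\mu(q)=\alpha\rho^2+\psi(b)\int_0^1F_q'(1-x)\;\mathbb E\Big[\Big(b+Z\sqrt{\tfrac{2-x}{x}}\Big)_+\Big]dx,\tag{3}
$$
where $\alpha,\rho,b$ are evaluated at $q$. The first term is the one that appears in the Jacobian. The second bounds the contribution of units released from a hold.

**Theorem 3 (Freezing).** *If $\mu(q)<1$ for all $q$ in the closed interval with endpoints $q_0$ and $q_*$, then the network freezes.*

The proof measures time by a clock that bounds the squared distance travelled. The squared jump of a released unit is at most about $\rho^2$ times the clock time for which it was held. The jump also saturates, so long holds waste clock time. Slepian's inequality shows that long holds are always common. Each unit of clock time therefore generates at most about $\mu$ further units, and the total is finite.

**Corollary 4.**

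1. *For any $a_h,a_r,b_r,q_0$, the network freezes for all sufficiently large $\beta$.*
2. *If $\beta=0$, it freezes whenever $\rho^2<4\pi/(3\pi+2)=1.0999\ldots$ between $q_0$ and $q_*$.*
3. *If $\beta=a_r=b_r=0$, it freezes for every $q_0$ when $2<a_h\le2.09$, and for every $q_0\ge q_*$ when $2<a_h\le2.5$.*

### 4.3 Marginal stability does not imply freezing

From now on the network starts at the fixed-point variance, $q_0=q_*$. We write $F,\alpha,b$ for the values at $q_*$.

**Theorem 5 (Failure of the Jacobian criterion).** *Put*
$$
w=\frac{\psi(b)}{\alpha},\qquad m=\min\Big\{\frac\alpha2,\ \frac1{1+b^2},\ \Big(\frac{wF'(1)}{48F''(1)}\Big)^2\Big\}.
$$
*If*
$$
\alpha\rho_0^2\ \ge\ \frac1{1+w\sqrt m/12},\tag{4}
$$
*then the network forgets, and $\|h_{t+1}-h_t\|^2\ge2q_*m$ for all $t$.*

The right side of (4) is continuous and strictly less than one. The forgetting phase therefore extends into the marginally stable region along its whole boundary $\alpha\rho_0^2=1$, for every bias and every reset gate. In this strip, the motion is sustained by the switching of gates.

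### 4.4 The phase boundary at strong bias

**Theorem 6 (Location of the transition).** *Fix $a_r$ and $b_r$. There are constants $c_-,c_+,\alpha_0>0$ such that, for all $a_h$, $\beta$ and $q_0=q_*$ with $\alpha\le\alpha_0$,*
$$
\begin{aligned}
1-\alpha\rho_0^2\ \ge\ c_+\,\alpha^2\log(1/\alpha)\quad&\Longrightarrow\quad\text{the network freezes},\\
1-\alpha\rho_0^2\ \le\ c_-\,\alpha^2\log(1/\alpha)\quad&\Longrightarrow\quad\text{the network forgets}.
\end{aligned}
$$

The Jacobian criterion is thus asymptotically correct as $\alpha\to0$, and the theorem gives the exact order of its error.

### 4.5 Sigmoid gates give exponentially long memory

We now allow finite $a_z$. For $\delta>0$, define the memory time $t_\delta(a_z)$ as the first $t$ at which the solution of (2) has $C(0,t)\le\delta$.

**Theorem 7 (Finite gain and finite width).** *Let $q_0=q_*$.*

1. *Suppose $\mu(q_*)<1$ and $Q'(q_*)<1$. There are constants $c,K,a_0>0$ with the following property. Put $T=\lfloor\min(e^{ca_z},N^{1/5})\rfloor$. With probability tending to one as $N\to\infty$, uniformly in $a_z\in[a_0,\infty]$, the network (1) satisfies*
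$$
\mathrm{QV}(\mathbf h;0,T)\le K,\qquad \min_{t\le T}\ \langle\mathbf h_0,\mathbf h_t\rangle\ge c .
$$
2. *Under the same hypotheses, $\log t_\delta(a_z)=\Theta(a_z)$ as $a_z\to\infty$, for every sufficiently small $\delta$.*
3. *If instead (4) holds, then $t_\delta(a_z)$ stays bounded as $a_z\to\infty$, for every $\delta$.*

The condition $Q'(q_*)<1$ is automatic when $a_r=0$, because $x\phi'(x)<\phi(x)$ for $x>0$. Part 1 says that over the whole period $[0,T]$ the state makes at most $K/\eta^2$ successive moves of size $\eta$.

## 5. Discussion: future directions and relation to training

Frozen stabilization does occur in the GRU, without fine-tuning, but the Jacobian does not determine where. Two marginally stable networks can behave very differently as the gate gain grows: the memory time of one increases exponentially, while that of the other stays bounded.

Can et al. (2020) observed their best training results with zero biases, small $a_r$, large $a_z$, and $a_h$ slightly above $2$. At $a_r=0$, this is the regime covered by Corollary 4 and Theorem 7. Our results concern the autonomous network at initialization, and we prove nothing about training.

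Several questions remain open. At zero bias, the interval from $\rho_0^2\approx1.1$ to just below $2$ is largely undecided, and we have not shown that there is a single transition point. At finite width we do not control times beyond $N^{1/5}$. We have not treated time-dependent inputs, LSTMs, or the continuous-time models.

## Appendix A. Gaussian preliminaries

We use three standard facts about centered Gaussian vectors (Adler and Taylor, 2007, Chapter 2).

- **Slepian's inequality.** If the covariances increase while the variances stay fixed, then $\mathbb P(\max_t X_t<b)$ and $\mathbb P(\min_t X_t>b)$ do not decrease.
- **Sudakov–Fernique comparison with Brownian motion.** If $\|X_s-X_t\|^2\le|u_s-u_t|$ and the $u_t$ lie in an interval of length $\ell$, then $\mathbb E\max_t|X_t-X_s|\le2\sqrt\ell$.
- **Interpolation.** Along a segment of covariance matrices $\Sigma$, we have $d\,\mathbb Ef(X)=\frac12\sum_{i,j}\mathbb E[\partial_i\partial_jf(X)]\,d\Sigma_{ij}$.

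### A.1 The correlation map

Let $\mathcal K(q_s,q_t,C(s,t))$ be the value of $\mathbb E[Y_sY_t]$ when $\tilde C$ is given exactly by (2). By interpolation, an $\varepsilon$-solution has $\mathbb E[Y_sY_t]=\mathcal K+O(\varepsilon)$. Also, with $r_t'=\sigma'(a_r\xi_t+b_r)$,
$$
\partial_C\mathcal K=a_h^2\,\mathbb E[\phi'(y_s)\phi'(y_t)]\big(\mathbb E[r_sr_t]+a_r^2C\,\mathbb E[r_s'r_t']\big).
$$
This derivative is continuous, and it is positive for $C\ge0$. It equals $F_q'(c)$ when $q_s=q_t=q$. Since $\phi$ is odd, $\mathcal K$ vanishes at $C=0$. Hence $\mathcal K\ge0$ for $C\ge0$.

Expanding $\phi$ and $\sigma$ in Hermite polynomials gives $F_q(c)=\sum_{k\ge1}f_kc^k$ with $f_k\ge0$. This series is not linear, because $\phi$ is not. Therefore
$$
G_q(x)=F_q(1)-F_q\big(1-\min(x,1)\big)
$$
is concave, nondecreasing and subadditive on $[0,\infty)$. At $q_*$ we have $F(1)=1$, and so $F'(0)<1<F'(1)=\rho_0^2$.

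The map $Q$ is increasing. For $a_r=0$ this is clear. For $a_r>0$, the quantity $s\,\mathbb E[\sigma(sZ+b_r)^2]=\int\sigma(x+b_r)^2\psi(x/s)\,dx$ increases with $s$, so the variance of $y_t$ increases with $q_t$.

Regard $C$ as the Gram matrix of vectors $x_t$ in the unit ball of a Hilbert space, and $\xi$ as an isonormal process on that space. Then $\mathcal K$ is the Gram kernel of
$$
Y(x)=\phi\big(a_h\,\Xi(\sigma(a_r\xi(x)+b_r)\otimes x)\big),
$$
where $\Xi$ is isonormal on the tensor product. This formula shows that $x\mapsto Y(x)\in L^2$ is Lipschitz on the unit ball, with constant $a_h(1+a_r/4)$.

### A.2 The comparison process

Let $S$ be the stationary Gaussian process with covariance $(1-|x|)_+$, and put $P_b(x)=\mathbb P(\max_{[0,x]}S\ge b)$. Then $P_b(0)=\mathbb P(Z\ge b)$, and for $0<x\le1$,
$$
P_b'(x)=\psi(b)\,\mathbb E\Big[\Big(b+Z\sqrt{\tfrac{2-x}x}\Big)_+\Big].\tag{5}
$$

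This is a form of the result of Slepian (1961), and we recall the derivation. Put $\theta=x/(2-x)$. Comparing covariances shows that, given $S(0)=b-2a$ with $a>0$, we have $S(x)=(1-x)S(0)+(2-x)W_\theta$ for a Brownian motion $W$. So $S$ reaches $b$ when $W$ reaches the line $a+(b-a)\theta$. The density of that hitting time is $a\theta^{-3/2}\psi\big((a+(b-a)\theta)/\sqrt\theta\big)$.

Integrate this against $2\psi(b-2a)\,da$ and substitute $v=a(1+\theta)/\sqrt\theta$. The result is
$$
\frac{2\psi(b)}{\sqrt\theta\,(1+\theta)^2}\int_0^\infty v\,\psi(v-b\sqrt\theta)\,dv .
$$
Multiplying by $d\theta/dx=(1+\theta)^2/2$ gives (5). In particular
$$
\mu(q)=\int_{[0,1]}G_q'\,dP_{b(q)},\tag{6}
$$
where $dP_b$ includes the atom $P_b(0)$ at zero.

### A.3 Minima of slowly varying fields

**Lemma 8.** *Let $(\zeta_t)$ be a centered Gaussian vector with variances in $[q_-,1]$, where $q_->0$. Suppose $\|\zeta_s-\zeta_t\|^2\le|u_s-u_t|$, with the $u_t$ in an interval of length $K$.*

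1. *If $K\le q_-/16$, then $\min_t\zeta_t$ has a density bounded by $q_-^{-1/2}$.*
2. *If all covariances are at least $-\varepsilon$, then $\mathbb P(\min_t\zeta_t>L)\ge\kappa-\mathbb P(\sqrt\varepsilon Z>1)$, where $\kappa>0$ depends only on $K,q_-,L$.*

*Proof.* Suppose first that $K\le q_-/16$. Fix $s$ and write $\zeta_t=c_t\zeta_s+W_t$ with $W$ independent of $\zeta_s$. Then $|c_t-1|\le\sqrt{K/q_-}\le1/2$. Given $W$, the minimum is an increasing function of $\zeta_s$ with slope at least $1/2$. This proves part 1.

The increments of $W$ are no larger in $L^2$ than those of $\zeta$, so $\mathbb E\max|W_t|\le1/2$. Requiring $\max|W_t|\le1$ and $\zeta_s>2(|L|+2)$ gives $\mathbb P(\min_t\zeta_t>L+1)\ge\kappa_0(q_-,L)>0$.

For general $K$, split the indices into at most $M=1+16K/q_-$ groups of this kind. Add one independent variable $\sqrt\varepsilon Z$ to every coordinate, which makes all covariances nonnegative. Slepian's inequality, comparing with independent groups, gives
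$$
\mathbb P\big(\min_t\zeta_t+\sqrt\varepsilon Z>L+1\big)\ge(\kappa_0/2)^M .
$$
Part 2 follows. ∎

## Appendix B. Proof of Proposition 1

Let $T=\lfloor N^{1/5}\rfloor$. Apply Gram–Schmidt to $(\mathbf h_t)$ and to $(\mathbf r_t\odot\mathbf h_t)$, obtaining orthonormal sequences $(\mathbf e_t)$ and $(\mathbf e_t')$. In case of linear dependence, choose any new direction determined by the past.

Reveal $U_z\mathbf e_t$, $U_r\mathbf e_t$ and $U_h\mathbf e_t'$ in this order for $t=0,\dots,T$. Each direction is determined by what has already been revealed, and is orthogonal to the earlier directions for the same matrix. The revealed vectors are therefore independent standard Gaussians.

It follows that there are independent standard Gaussian vectors $g_i,g_i',g_i''\in\mathbb R^{T+1}$ such that the three fields of unit $i$ are $Lg_i$, $Lg_i'$ and $a_h\tilde Lg_i''$. Here $L$ and $\tilde L$ are random lower triangular matrices with rows of norm at most one, and $LL^\top$ and $\tilde L\tilde L^\top$ are the two Gram matrices.

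If we use deterministic $(L,\tilde L)$ instead, the units become independent. The averages over $i$ of $h_{i,s}h_{i,t}$ and $r_{i,s}r_{i,t}h_{i,s}h_{i,t}$ then have means $\mathbb E[h_sh_t]$ and $\mathbb E[r_sr_t]\mathbb E[h_sh_t]$. Only the mean square of $\mathbf h_0$ enters, because $h_t$ is affine in $h_0$ and $Y$ is centered and independent of $\zeta$.

Take a net of pairs $(L,\tilde L)$ with mesh $N^{-4}$ in each row. It has $\exp(O(N^{2/5}\log N))$ elements. Given $n$, call unit $i$ exceptional if $|(Lg_i)_t+\beta|\le2/N$ for some $t<n$. If those rows have norm at least $N^{-1/4}/2$, this has probability $O(TN^{-3/4})$.

By Hoeffding's inequality, each of the averages above, and each exceptional fraction, is within $N^{-1/4}/10$ of its mean except with probability $2e^{-c\sqrt N}$. A union bound covers the net and all $s,t,n$.

With probability tending to one, all the Gaussian vectors have Euclidean length at most $N$. Passing to the nearest net point then changes each field by $O(N^{-3})$. Since $a\sigma'(ax)\le1/|x|$, the gates of a non-exceptional unit change by $O(N^{-2})$, uniformly in $a_z$. Its states change by $O(TN^{-2})$. The same estimates show that the means change by $o(N^{-1/4})$. This proves the first assertion.

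For the second assertion, the exact solution has $q_t>0$. For finite $a_z$ this holds because $\mathbb Eh_t>0$, and for $a_z=\infty$ it is shown in Appendix C.2. When the variances are positive, the single-unit expectations and the probabilities of gate histories are continuous in $(C,\tilde C)$. Induction on time completes the proof. ∎

## Appendix C. Proof of Theorem 3

### C.1 The clock

We set up the argument for all $a_z$ and for approximate solutions, so that it also serves for Theorem 7.

Given $\zeta$, put each time $t$ in a set $O$ of *update times* independently with probability $1-z_t$. For $a_z=\infty$, this is the set of active times. Let $\tau_t$ be the last element of $O$ strictly before $t$, with $\tau_t=-1$ if there is none. Put
$$
Y_{-1}=\sqrt{q_0},\qquad H_t=Y_{\tau_t}.
$$
Then $O$ is independent of $Y$, and $h_t=\mathbb E[H_t\mid\zeta,y]$. As before, $(x_t)$ has Gram matrix $C$.

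**Lemma 9 (Clock).** *Let $\mu(q)<1$. There are $\delta\in(0,q/2)$ and $K<\infty$, independent of $a_z$, with the following property. Take an $\varepsilon$-solution on $[0,n+1]$ with $(n+1)\varepsilon\le1$, and let $0\le t_0\le n$. Assume:*

1. *$|q_t-q|\le\delta$ and $C(s,t)\ge-\varepsilon$ for $s,t\in[t_0,n]$, and $\mathrm{QV}(q_\cdot;t_0,n)\le1$;*
2. *with probability at least $1-\delta$, every $t\in O\cap[t_0,n]$ has $\zeta_t+\beta\le\delta$.*

*Then there are numbers $0=u_{t_0}\le\dots\le u_{n+1}\le K$ such that*
$$
\max\big(\|x_s-x_t\|^2,\ \|H_s-H_t\|^2\big)\le u_t-u_s\qquad(t_0\le s\le t\le n+1).
$$

*Proof.* **Step 1: constants.** By (5) and (6), we can choose $\eta>0$ such that $\Gamma=(1+\eta)G_q$ and $b'=b(q)-\eta$ satisfy $\int\Gamma'\,dP_{b'}<1$. Take $\delta$ so small that
$$
\lambda:=\int_{[0,1]}\Gamma'\,dP_{b'}+\delta\,\Gamma'(0)<1,
$$
and that $(\beta-\delta)/\sqrt{q'}\ge b'$ whenever $|q'-q|\le\delta$.

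Put $\nu=2(q-\delta)$. For $s,t\in[t_0,n]$, the correlation $c=C(s,t)/\sqrt{q_sq_t}$ satisfies
$$
1-c\le\|x_s-x_t\|^2/\nu.\tag{7}
$$
If $\delta$ is small enough, there is a constant $A\ge4/\nu$ such that
$$
\|Y_s-Y_t\|^2/\nu\le\Gamma\big(\|x_s-x_t\|^2/\nu\big)+A(q_s-q_t)^2+A\varepsilon.\tag{8}
$$
To see this, rescale $x_t$ to $x'=\sqrt{q_s/q_t}\,x_t$. Then
$$
\|Y(x_s)-Y(x')\|^2=2q_s\big(F_{q_s}(1)-F_{q_s}(c)\big)\le2q_sG_{q_s}(1-c)+O(\varepsilon),
$$
where the error term covers negative $c$. Since $F_q'$ is positive and jointly continuous, $G_{q_s}\le(1+o(1))G_q$ uniformly as $\delta\to0$. The Lipschitz bound gives $\|Y(x')-Y(x_t)\|=O(|q_s-q_t|)$. Now (8) follows from (7) and the inequality $(a+a')^2\le(1+\eta/2)a^2+(1+2/\eta)a'^2$.

**Step 2: definition of the clock.** Let $v_t=\mathrm{QV}(q_\cdot;t_0,t)$. Set $u_{t_0}=0$ and define recursively
$$
u_{t+1}=u_t+\mathbb E\big[\mathbf 1_{t\in O}\,L(\tau_t,t)\big]+2A\varepsilon,\qquad
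L(s,t)=\begin{cases}\Gamma(u_t-u_s)+A(v_t-v_s),&s\ge t_0,\\ A,&s<t_0.\end{cases}
$$
We claim that
$$
\max\big(\|x_s-x_t\|^2,\ \|H_s-H_t\|^2\big)\le\nu(u_t-u_s).\tag{9}
$$

We use induction on $t$, with $t_0\le s<t$. Condition on $O$. Put $s_0=\tau_s$, and let $s_1<\dots<s_k$ be the update times in $[s,t-1]$, so that $s_k=\tau_t$. Then
$$
\|Y_{s_0}-Y_{s_k}\|^2/\nu\le\sum_{j=1}^kL(s_{j-1},s_j)+A\varepsilon .
$$
This is trivial if $k=0$. If $k\ge1$ and $s_0<t_0$, the first term alone is $A\ge4/\nu$. Otherwise it follows from (8), the induction hypothesis and the subadditivity of $\Gamma$.

Averaging over $O$ gives $\|H_s-H_t\|^2/\nu\le u_t-u_s-A\varepsilon$. Moreover
$$
\|x_s-x_t\|^2\le\|h_s-h_t\|^2+4\varepsilon\le\|H_s-H_t\|^2+4\varepsilon .
$$
This proves (9).

**Step 3: the clock is bounded.** Sum the recursion over $t\in[t_0,n]$. The first update time in this range contributes at most $A$. The terms in $v$ telescope to at most $A$, and those in $\varepsilon$ sum to at most $2A$. Hence
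$$
u_{n+1}\le4A+\mathbb E\sum_{(s,t)}\Gamma(u_t-u_s),\tag{10}
$$
where the sum runs over consecutive elements $s<t$ of $O\cap[t_0,n]$.

Fix $\ell\in(0,1]$. The intervals $[u_s,\min(u_t,u_s+\ell))$ are disjoint subsets of $[0,u_n]$. Therefore
$$
\mathbb E\sum_{(s,t)}\min(u_t-u_s,\ell)\le\int_0^{u_n}\mathbb P\big(\text{some }s\in O\cap[t_0,n]\text{ has }u_s\in[a-\ell,a]\big)\,da .
$$

Put $X_s=-\zeta_s/\sqrt{q_s}$. Outside an event of probability $\delta$, every update time in $[t_0,n]$ has $X_s\ge b'$. By (7) and (9), $\mathbb E[X_sX_t]\ge1-|u_s-u_t|$. Within a window of length $\ell\le1$, this lower bound is the covariance of $S(u_s)$ and $S(u_t)$. By Slepian's inequality, the integrand is at most $P_{b'}(\ell)+\delta$.

By concavity, $\Gamma(x)=\int\min(x,\ell)\,\pi(d\ell)$, where $\pi$ is the positive measure on $(0,1]$ with $\pi([x,1])=\Gamma'(x)$ for $x<1$. Integrating over $\ell$ and using Fubini's theorem bounds the expectation in (10) by $\lambda u_n$.

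Since $u_n\le u_{n+1}$, we get $u_{n+1}\le4A/(1-\lambda)$. The sequence $\nu u$ has the required properties. ∎

### C.2 Freezing and its consequences

Let $a_z=\infty$ and consider the exact solution. The entry $C(s,t)$ is an average of numbers $\mathbb E[Y_{s'}Y_{t'}]$ with $s'<s$ and $t'<t$. By induction, $C\ge0$.

Put $\tilde Q(-1)=q_0$ and $\tilde Q(t)=Q(q_t)$, so that $q_t=\mathbb E\tilde Q(\tau_t)$. Suppose $Q(q_0)\ge q_0$ and $q_0\le\dots\le q_t\le q_*$. Then $\tilde Q$ is nondecreasing on $[-1,t]$ and at most $q_*$. As $\tau_t\le\tau_{t+1}$, we obtain $q_t\le q_{t+1}\le q_*$. The case $Q(q_0)\le q_0$ is symmetric. So $q_t$ is monotone, stays between $q_0$ and $q_*$, and has a limit $q_\infty>0$.

*Proof of Theorem 3.* Apply Lemma 9 with $q=q_\infty$, $\varepsilon=0$ and $t_0$ large. Its first assumption follows from the facts just proved. The second holds because $a_z=\infty$. Thus $\mathrm{QV}(h;t_0,n)\le K$ for all $n$. ∎

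*Proof of Proposition 2.* The sequence $u_t=\mathrm{QV}(h;0,t)$ is bounded, and its increments dominate the squared increments of both $h$ and $\zeta$. So $h_t$ is Cauchy in $L^2$, and
$$
\mathbb E\sup_{t\ge s}|\zeta_t-\zeta_s|\le2\sqrt{u_\infty-u_s}\to0 .
$$
Hence $\zeta_t$ converges almost surely to a Gaussian of variance $q_\infty$. This limit almost surely differs from $-\beta$, so the gate is eventually constant, with the stated law.

Lemma 8 bounds $\mathbb P(\tau_t=-1)$ from below, uniformly in $t$. Finally, $C(0,t)=q_0\,\mathbb P(\tau_t=-1)$. ∎

*Proof of Corollary 4.* Part 1 holds because (3) tends to zero as $\beta\to\infty$, uniformly for $q$ between $q_0$ and $q_*$. For part 2, equations (5) and (6) give
$$
\mu\le\rho^2P_0(1)=\rho^2\Big(\frac12+\frac1{2\pi}\int_0^1\sqrt{\frac{2-x}x}\,dx\Big)=\rho^2\Big(\frac34+\frac1{2\pi}\Big).
$$

For part 3, put $g=a_h/2$. Then $\rho^2(q)=g^2\,\mathbb E[\phi'(g\sqrt qZ)^2]$ decreases in $q$ and is at most $g^2$. This settles $a_h\le2.09$. It remains to bound $\rho_0^2$ for $g\le5/4$.

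The ratio $Q(q)/q$ decreases, and $\tanh^2x\le1-e^{-x^2}$ gives $Q(1/2)\le1-(1+g^2)^{-1/2}<1/2$. So $q_*<1/2$. The tangent to $s(1-s)^2$ at $q_*$ therefore lies above that function on $[0,1]$. Since $\phi''^2=4\phi^2(1-\phi^2)^2$, we get
$$
F''(1)=g^4q_*\,\mathbb E[\phi''(y)^2]\le4g^4q_*^2(1-q_*)^2 .
$$
Put $a=g(1-q_*)$, so that $f_1=a^2$. Only odd powers occur in $F$, which gives
$$
2(1-a^2)\le\rho_0^2-1\le\tfrac13F''(1)\le\tfrac43a^2\big(\tfrac54-a\big)^2 .
$$
The right side is at most $0.204$, so $a\ge0.947$. It is then at most $0.110$, so $a\ge0.972$. It is then at most $0.098$, and part 2 applies. ∎

## Appendix D. Proof of Theorem 5

In this appendix and the next, $q_t=q_*$ for all $t$. Put $G=G_{q_*}$, $X_t=-\zeta_t/\sqrt{q_*}$ and $d(s,t)=1-C(s,t)/q_*$. Extend $d$ by $d(-1,-1)=0$ and $d(-1,t)=1$ for $t\ge0$. Then $O=\{t:X_t\ge b\}$, and (2) becomes
$$
d(s,t)=\mathbb E\,G\big(d(\tau_s,\tau_t)\big)\qquad(0\le s\le t).\tag{11}
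$$
Since $G$ and $\tau$ are nondecreasing, induction shows that $d$ is **monotone**: enlarging the interval $[s,t]$ does not decrease $d(s,t)$.

Let $X,X'$ be standard Gaussians with correlation $1-x$. Plackett's identity (Plackett, 1954) gives
$$
p(x):=\mathbb P(X\ge b>X')=\frac1{2\pi}\int_0^x\frac{e^{-b^2/(2-s)}}{\sqrt{s(2-s)}}\,ds .\tag{12}
$$
For $s\le m$ we have $b^2/(2-s)\le(b^2+1)/2$. Hence $p(m)\ge\psi(b)\sqrt{m/(\pi e)}\ge\psi(b)\sqrt m/3$.

On $[0,2m]$, the slope of $G$ is at least $\gamma:=F'(1-2m)\ge F'(1)-2mF''(1)$. Put $a=w\sqrt m/6$. The Mills ratio bound $w\le1+|b|$ gives $a\le1$, and the choice of $m$ gives $\gamma\ge\rho_0^2(1-a/4)$. By (4),
$$
\gamma\big(\alpha+p(m)/2\big)\ge\alpha\rho_0^2(1-a/4)(1+a)\ge\alpha\rho_0^2(1+a/2)\ge1.\tag{13}
$$

Let $\Delta_t=d(t,t+1)$ and $D_t=d(t-1,t+1)$. Distinguish the values of the gate at times $t$ and $t+1$ in (11). Monotonicity gives, for $t\ge0$,
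$$
\begin{aligned}
\Delta_{t+1}&\ge\big(\alpha-p(\Delta_t)\big)G(\Delta_t)+p(\Delta_t)\,G(D_t),\\
D_{t+1}&\ge\alpha\,G(D_t)+p(\Delta_t)\,G(\Delta_{t-1}).
\end{aligned}
$$
In the first line the unit is active at $t+1$, and is respectively active or held at $t$. In the second it is either active at $t+1$, or active at $t$ and held at $t+1$.

Initially $\Delta_{-1}=D_0=1$ and $\Delta_0=\alpha$. Suppose $\Delta_{t-1},\Delta_t\ge m$ and $D_t\ge2m$. Then (13) gives
$$
\Delta_{t+1}\ge m\gamma\big(\alpha+p(m)\big)\ge m,\qquad D_{t+1}\ge2m\gamma\big(\alpha+p(m)/2\big)\ge2m .
$$
So $\Delta_t\ge m$ for all $t$, which is the claimed bound on the steps.

By monotonicity, distinct $X_s$ and $X_t$ have correlation at most $1-m$. By Slepian's inequality, the probability of being held at $k$ given times is at most
$$
\mathbb P\Big(\sqrt{1-m}\,Z+\sqrt m\max_{i\le k}Z_i<b\Big),
$$
where $Z,Z_1,Z_2,\dots$ are independent. This tends to zero, so $\tau_t\to\infty$ almost surely. Since $\tau_s<s$ and $G(1)=1$, induction on $s$ in (11) gives $d(s,t)\to1$. ∎

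## Appendix E. Proof of Theorem 6

Implied constants depend only on $a_r$ and $b_r$. For small $\alpha$ we have $b\ge1$, $b^2\asymp\log(1/\alpha)$ and $\psi(b)\asymp\alpha b$.

**Step 1: reduction.** If $\alpha\rho_0^2\ge1$, Theorem 5 applies. The expectation in (3) is at most $b+x^{-1/2}$. Also $F'\le\rho_0^2$ and $\int_0^1F'=1$, so $\int_0^1F'(1-x)x^{-1/2}dx\le2\rho_0$. Hence
$$
\mu(q_*)\le\alpha\rho_0^2+\psi(b)(b+2\rho_0).
$$
If $\alpha\rho_0^2\le1/2$, this is at most $1/2+O(b\sqrt\alpha)$, and Theorem 3 applies. We may therefore assume that $\vartheta:=1-\alpha\rho_0^2\in(0,1/2)$.

Let $v$ be the variance of $y_t$. Then $F=F_1\circ F_2$, where $F_2$ maps the correlation of $h$ to that of $y$, and $F_1$ maps the correlation of $y$ to that of $\phi(y)$. We have $F_2(1)=1\le F_2'(1)$, and the first three derivatives of $F_2$ at $1$ are nonnegative and $O(1)$. For $k=1,2,3$ and $v\ge1$,
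$$
F_1^{(k)}(1)=\frac{v^k\,\mathbb E[\phi^{(k)}(\sqrt vZ)^2]}{\mathbb E[\phi(\sqrt vZ)^2]}\asymp v^{k-1/2},
$$
while $F_1'(1)=O(1)$ for $v\le1$. Since $F'(1)\asymp1/\alpha$, we get $v\asymp\alpha^{-2}$, and therefore
$$
F''(1)\asymp\alpha^{-3},\qquad F'''(1)=O(\alpha^{-5}).\tag{14}
$$
In Theorem 5 this gives $w\asymp b$ and $\sqrt m\asymp\alpha^2b$. So $w\sqrt m\asymp\alpha^2b^2$, which proves the second implication.

For the first implication, put $f=\alpha G$. By (14), Taylor's theorem and concavity,
$$
1-f'(x)\gtrsim\vartheta+\min(x/\alpha^2,1)\qquad(0\le x<1).\tag{15}
$$

**Step 2: counting moves of each size.** Fix a horizon $T$. For $s<t$, define the contribution of released units by
$$
e(s,t)=\mathbb E\big[\mathbf 1_{s\notin O}\,G(d(\tau_{s+1},\tau_{t+1}))\big].
$$
If $s\in O$, then $\tau_{s+1}=s$ and $\tau_{t+1}\le t$. So (11) gives
$$
d(s+1,t+1)\le f(d(s,t))+e(s,t).\tag{16}
$$
Taking maxima over all chains $0\le t_0<\dots<t_k\le T$, put
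$$
V=1+\max\sum_je(t_{j-1},t_j),\qquad\Lambda(x)=\max\sum_j\big(d(t_{j-1},t_j)-x\big)_+ .
$$

Given a chain, discard its first link if $t_0=0$, at a cost of at most one. Shift the remaining links back by one step and apply (16). Since $(f(d)-f(x))_+\le f'(x)(d-x)_+$, this gives $\Lambda(f(x))\le f'(x)\Lambda(x)+V$. But $f(x)\le x$ and $\Lambda$ is nonincreasing, so
$$
\Lambda(x)\le\frac{V}{1-f'(x)}.\tag{17}
$$
In particular $\mathrm{QV}(h;0,T)=2q_*\Lambda(0)\le2V/\vartheta$. It remains to bound $V$ independently of $T$.

Partition $\{0,\dots,T\}$ greedily into consecutive *$x$-blocks*: the block starting at $s$ consists of all $t\ge s$ with $d(s,t)<x$. By monotonicity, each block has $d$-diameter less than $x$. The starting points form a chain with links of size at least $x$, so there are at most $1+2\Lambda(x/2)/x$ blocks. By (15) and (17), this is at most
$$
M(x):=\frac{A\,V}{x\,\big(\vartheta+\min(x/\alpha^2,1)\big)}
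$$
for a constant $A$. Note that $M(x)\le M(x/4)\le16M(x)$.

**Step 3: counting gate switches.** Let $x\le1/2$, and let $B$ be an $x$-block starting at $s$. Write $X_t=(1-d(s,t))X_s+W_t^B$. The process $W^B$ is independent of $X_s$, and its increments have variance at most $2d$. Put $\omega_B=\max_{t\in B}|W_t^B|$.

Let $\pi_j(t)$ be the start of the $4^{-j}x$-block containing $t$. By monotonicity, $\pi_j(t)$ and $\pi_{j+1}(t)$ are at distance less than $4^{-j}x$. For large $j$ we have $d(\pi_j(t),t)=0$. As $t$ varies, the triple $(\pi_0,\pi_j,\pi_{j+1})(t)$ takes at most $3\cdot16^{j+1}M(x)$ values, because all three partitions consist of intervals.

Telescope $W_t^B$ along the points $\pi_j(t)$, and allow the $j$th increment the amount $\frac13(\frac23)^j\lambda\sqrt x$. For $\lambda\ge1$, a union bound gives
$$
\sum_B\mathbb P(\omega_B>\lambda\sqrt x)\le6M(x)\sum_{j\ge0}16^{j+1}e^{-\lambda^2(16/9)^j/36}\lesssim M(x)\,e^{-\lambda^2/36}.\tag{18}
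$$

If $B$ contains an active time, then $X_s\ge b-2\omega_B$. If it contains a held time, then $X_s\le b+2bx+2\omega_B$. Condition on $W^B$ and use $\psi(b+a)\le\psi(b)e^{-ba}$. This gives
$$
\begin{aligned}
\mathbb P(B\text{ has an active time})&\le\psi(b)\,\mathbb E[e^{2b\omega_B}],\\
\mathbb P(B\text{ has both active and held times})&\le\psi(b)\,\mathbb E\big[(2bx+4\omega_B)e^{2b\omega_B}\big].
\end{aligned}
$$
Sum over the blocks, using (18) and $bx\le\sqrt x\,e^{b^2x}$. For an absolute constant $A_1$,
$$
\mathbb E\,\#\{x\text{-blocks with an active time}\}\lesssim M(x)\,\psi(b)\,e^{A_1b^2x},\tag{19}
$$
$$
\mathbb E\,\#\{x\text{-blocks with both kinds of time}\}\lesssim M(x)\,\psi(b)\sqrt x\,e^{A_1b^2x}.\tag{20}
$$
Fix an absolute constant $x_0\le1/2$ with $A_1x_0\le1/8$. Since $\alpha\le e^{-b^2/2}$, we have $e^{A_1b^2x}\le\alpha^{-1/4}$ for $x\le x_0$.

**Step 4: closing the estimate.** Fix a chain. The sum $\sum_je(t_{j-1},t_j)$ is the expected sum of $G(d(s,t))$ over a random family of intervals $[s,t]=[\tau_{t_{j-1}+1},\tau_{t_j+1}]$ with disjoint interiors. We discard those with $s=t$. At most one of the others starts at $-1$, and it contributes at most one. In each remaining interval, $s$ is active and $s+1$ is held.

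An $x$-block contains the left endpoint of at most one such interval with $d(s,t)\ge x$. Otherwise the earlier interval would lie inside the block. By (19), the intervals with $d(s,t)\ge x_0$ therefore contribute $O(Vb\,\alpha^{3/4})$.

Now let $x=4^{-k}x_0$ with $k\ge1$, and consider an interval with $x\le d(s,t)<4x$. There are two cases.

- The times $s$ and $s+1$ lie in the same $x$-block. That block is counted in (20).
- The time $s$ ends its block, $\Delta_s<4x$, and $X_s\ge b>X_{s+1}$. For each block, (12) bounds the probability of this by $O(\psi(b)\sqrt x)$.

The expected number of these intervals is thus at most a constant times the right side of (20). Each contributes at most $G(4x)\le4\min(x/\alpha,1)$. Summing over the scales $x=4^{-k}x_0$,
$$
\begin{aligned}
V-2&\lesssim Vb\Big[\alpha^{3/4}+\sum_{x\le\alpha^2}\frac{\sqrt x}{\vartheta+x/\alpha^2}+\alpha^{-1/4}\sum_{x>\alpha^2}\min\Big(\sqrt x,\frac\alpha{\sqrt x}\Big)\Big]\\
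&\lesssim Vb\Big[\frac{\alpha}{\sqrt\vartheta}+\alpha^{1/4}\Big].
\end{aligned}
$$
The terms of the two sums decay geometrically away from $x=\vartheta\alpha^2$ and $x=\alpha$ respectively.

If $\alpha$ is small and $\vartheta$ is at least a large multiple of $\alpha^2b^2$, we obtain $V\le2+V/2$. Hence $V\le4$ for every $T$, and the network freezes. ∎

## Appendix F. Proof of Theorem 7

### F.1 Proof of part 1

Work on the event of Proposition 1, and let $(C,\tilde C)$ be the Gram matrices of the network. Expectations below refer to the single-unit process driven by these matrices. The new difficulty is that partial updates lose variance, so $q_t$ must be controlled.

Put $q=q_*$, and take $\delta$ and $K$ from Lemma 9. Fix $\theta<1$ larger than both $Q'(q)$ and $F'(0)$. Choose $\delta_1\in(0,\delta]$ such that $Q'\le\theta$ and $\partial_C\mathcal K\le\theta$ whenever the variances are within $\delta_1$ of $q$ and $|C|\le\delta_1$. Put $\varepsilon=A_2N^{-1/4}$, where $A_2$ is a large constant.

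Below we choose $\eta\in(0,q/32]$, then $\gamma\in(0,\delta]$, then $a_0$. We take $c\le\gamma/2$. Call an update set *regular* if it contains every $t<T$ with $\zeta_t+\beta<-\gamma$ and no $t<T$ with $\zeta_t+\beta>\gamma$. The set $O$ fails to be regular with probability at most $Te^{-a_z\gamma}\le e^{-a_0\gamma/2}$. We take $a_0$ large enough that this is at most $\delta$.

We prove by induction on $n\le T$ that
$$
\mathrm{QV}(q_\cdot;0,n)\le\delta_1^2,\qquad C(s,t)\ge-\varepsilon\quad(s,t\le n).\tag{21}
$$
The case $n=0$ is trivial. Assume (21) for some $n<T$. Then $|q_t-q|\le\delta_1$ for $t\le n$, so we have an $N^{-1/4}$-solution on $[0,n+1]$. Since $T\varepsilon\to0$, Lemma 9 applies with $t_0=0$ and gives a clock $u\le K$ on $[0,n+1]$.

**Covariances.** For $s,t\le n$ we have $\mathcal K\ge-\theta\varepsilon$. For $s,t\le n+1$, the number $\mathbb E[h_sh_t]$ is an average of values $\mathbb E[Y_{s'}Y_{t'}]$ with $-1\le s',t'\le n$. Hence $C(s,t)\ge-\theta\varepsilon-O(N^{-1/4})$. This is at least $-\varepsilon$ if $A_2$ is large.

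**Variance lost to partial updates.** Put $R_t=H_t-h_t$ for $t\le n+1$. Let $O'$ be a copy of $O$ that is conditionally independent given $\zeta$, with last update times $\tau_t'$. Then
$$
\|R_t\|^2=\tfrac12\,\mathbb E\big[(Y_{\tau_t}-Y_{\tau_t'})^2\big].
$$
Split $[0,t-1]$ into at most $1+K/\eta$ intervals on which $u$ varies by at most $\eta$. By Lemma 8, the probability that the minimum of $\zeta+\beta$ over one of these intervals lies in $[-\gamma,\gamma]$ is $O(\gamma/\eta)$ in total.

Suppose this does not happen and both update sets are regular. Then $O$ and $O'$ meet exactly the same intervals. So $\tau_t$ and $\tau_t'$ lie in the same interval, or both equal $-1$. Within an interval, the Lipschitz bound of Appendix A.1 gives $\|Y_s-Y_{s'}\|^2=O(\eta+\varepsilon)$. Thus
$$
\max_{t\le n+1}\|R_t\|^2=O\big(\eta+\varepsilon+\gamma/\eta+e^{-a_0\gamma/2}\big).\tag{22}
$$

**Variances.** With $\tilde Q$ as in Appendix C.2,
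$$
q_t=\mathbb E\tilde Q(\tau_t)-\|R_t\|^2+O(\varepsilon).
$$
Apply the seminorm $\mathrm{QV}(\,\cdot\,;0,n+1)^{1/2}$ to the three terms.

- We have $\tilde Q(-1)=\tilde Q(0)$, and $\tau_t\le n$ is nondecreasing in $t$. By Minkowski's inequality, the first term contributes at most $\theta\delta_1$.
- Since $\|R_t-R_s\|^2\le\|H_t-H_s\|^2\le u_t-u_s$, the second contributes at most $2\sqrt K\max_t\|R_t\|$.
- The third contributes $O(\varepsilon\sqrt T)=o(1)$.

By (22), we can choose $\eta,\gamma,a_0$, independently of $n$ and $N$, so that the total is at most $\delta_1$ for large $N$. This closes the induction. The clock for $n=T-1$ gives $\mathrm{QV}(\mathbf h;0,T)\le K$.

Finally, for $t\le T$,
$$
\langle\mathbf h_0,\mathbf h_t\rangle\ge q\,\mathbb P(\tau_t=-1)-\varepsilon\ge q\Big[\mathbb P\big(\min_{s<T}\zeta_s>\delta-\beta\big)-e^{-a_0\gamma/2}\Big]-\varepsilon .
$$
By Lemma 8, this is bounded below by a positive constant when $a_0$ and $N$ are large. Decreasing $c$ if necessary proves part 1.

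### F.2 Proof of parts 2 and 3

For the exact solution, $C(0,t)=q_*\,\mathbb E\prod_{s<t}z_s$, which is nonincreasing in $t$. Let $N\to\infty$ in part 1 at fixed $a_z$. By Proposition 1, $t_\delta(a_z)\ge e^{ca_z}$ for $\delta<c$ and $a_z\ge a_0$.

For the upper bound, recall that $q_s\le1$. So there is $L>0$ with $\mathbb P(\zeta_s+\beta>L)\le\delta/4$ for all $s$ and $a_z$. By Markov's inequality, with probability at least $1-\delta/2$, at least half of the times $s<t$ have $z_s\le1-e^{-a_zL}/2$. Hence
$$
C(0,t)\le\delta/2+\exp\big(-te^{-a_zL}/4\big).
$$
This gives $t_\delta(a_z)\le e^{O(a_z)}$ and proves part 2.

For part 3, Theorem 5 provides a time $t$ with $C(0,t)<\delta$ at $a_z=\infty$. On the fixed window $[0,t]$, the solution of (2) converges to the switch-like solution as $a_z\to\infty$. This follows by induction on time, because the limiting variances are positive and so $\mathbb P(\zeta_s=-\beta)=0$. Hence $t_\delta(a_z)\le t$ for all large $a_z$. ∎
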